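# Federated PCA Below the Rank: Optimal Rates and the Breakdown of the Harmonic Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cai, Xia and Zhang showed that one round of differentially private federated PCA attains the scaled harmonic mean of the local rates, provided that every client can estimate the principal subspace alone. We determine what replaces this law when the signal is strong and the clients hold fewer records than the rank $r$. Let $p$ be the dimension, $\lambda/\sigma^2$ the signal-to-noise ratio, and $N=\sum_j n_j^2\varepsilon_j^2$, where $n_j$ and $\varepsilon_j$ are the sample sizes and privacy budgets. If $n_j\le\min(r-7,\,0.9r)$ and $N$ exceeds a polynomial in $p$ and $T$, the minimax squared error of $T$-round protocols is

$$\frac{\sigma^2}{\lambda}\cdot\frac{p^2r^2}{N}+r\Big(\frac{Tpr^2}{N}\Big)^{T},$$

up to an absolute constant per round. The first term is the harmonic mean rate. The second persists as the noise vanishes, so no fixed number of rounds attains that rate uniformly.

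In fixed dimension we locate the transition exactly. Clients with at most $r-2$, exactly $r-1$, and $r$ records have three different rates. The main lower bound rests on a dimension-free smoothing inequality for the Radon transform under Gaussian priors, and on a simulation of each private message by one Gaussian linear measurement. All upper bounds satisfy pure, worst-case differential privacy.

## 1 Introduction

Principal component analysis (PCA) is most useful when the data lie close to a low-dimensional subspace. In federated applications these data are spread over many clients, each of which may release only a differentially private (DP) message. The basic statistical question is how the contributions of the clients combine.

Li, Cai, Xia and Zhang (2024) gave a simple answer under the spiked covariance model: precisions add. The optimal error at the server is the scaled harmonic mean of the local rates, and one round of communication attains it. They suggested that this phenomenon is general. Their upper bound requires every client to hold more than $r$ records and to produce an informative estimate alone. They left open the local model, in which each client holds one record, because their estimator then needs a strong signal.

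We show that a strong signal does not rescue the law. A client with fewer than $r$ records sees only a random slice of the principal subspace. Its message distribution is an average over slices, and this averaging erases fine detail even when the records are noiseless. The server can recover the detail only by telling later clients where to look. As a result, precisions add within a round and multiply across rounds.

### 1.1 Problem formulation

Client $j\in[m]$ holds $n_j$ independent records from $N(0,\Sigma)$, where

$$\Sigma=U\Lambda U^\top+\sigma^2I_p,\qquad U^\top U=I_r,\qquad \lambda I_r\preceq\Lambda\preceq2\lambda I_r. \tag{1}$$

The quantities $r,\lambda,\sigma^2$ are known, and the target is $P=UU^\top$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put

$$s=\sigma^2/\lambda,\qquad n_*=\max_j n_j,\qquad N=\sum_j n_j^2\varepsilon_j^2 .$$

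The *weight* of a group of clients is its contribution to $N$. Throughout, with $c_0$ the small absolute constant of Lemma 1, we assume

$$p\ge2r,\qquad 0<\varepsilon_j\le1,\qquad 1\le n_j\le r,\qquad 0<s\le c_0r/p. \tag{2}$$

The last condition says that the signal carries most of the energy of a record.

A Markov kernel $Q$ is $(\varepsilon,\delta)$-DP if $Q(A\mid x)\le e^\varepsilon Q(A\mid x')+\delta$ whenever $x'$ is obtained from $x$ by an arbitrary replacement of one record. In each round of a *$T$-round protocol*, the server selects clients that have not yet spoken and assigns each an $(\varepsilon_j,\delta_j)$-DP kernel. These choices may depend on earlier rounds and on public randomness. Messages take values in standard Borel spaces. Corollary 1 treats clients that speak repeatedly.

We define the minimax risk by

$$\mathcal R_T=\inf\Big\{\rho:\ \text{some $T$-round protocol has }\sup_\Sigma\mathbb P\big(|\hat P-P|^2>\rho\big)\le\tfrac14\Big\}.$$

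The minimax expected loss is at least $\mathcal R_T/4$. Under (2), the harmonic mean rate of Li et al. (2024) is

$$\frac{s+s^2}{\sum_j\big(\frac{n_j}{pr}\wedge\frac{n_j^2\varepsilon_j^2}{p^2r^2}\big)}\asymp\mathcal H:=\frac{s\,p^2r^2}{N}.$$

### 1.2 Main contribution

Suppose that $n_*\le\min(r-7,0.9r)$ and $T\le e^p$, that $N$ is polynomially large, and that the $\delta_j$ are small. Theorems 1 and 2 give absolute constants $c,C$ such that

$$c\,\mathcal H+r\Big(\frac{cTpr^2}{N}\Big)^T\le\mathcal R_T\le C\,\mathcal H+r\Big(\frac{CTpr^2}{N}\Big)^T. \tag{3}$$

There are no logarithmic factors, and the sample sizes and budgets may be heterogeneous. For fixed $T$, the harmonic mean rate is therefore attainable if and only if

$$\frac{\lambda r}{\sigma^2p}\lesssim\Big(\frac N{pr^2}\Big)^{T-1}.$$

For one round and pure privacy, no condition on $N$ is needed. In particular, non-interactive locally private PCA of rank $r\ge3$ has minimax rate $r\wedge pr^3/(m\varepsilon^2)$ throughout (2). This rate does not depend on the signal strength.

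Theorem 3 describes the transition in fixed dimension when every client holds $n$ records.

| Records per client | Order of $\mathcal R_T$ | Rounds needed to attain $\mathcal H$ when $s=N^{-a}$ |
|---|---|---|
| $n\le r-2$ | $s/N+N^{-T}$ | $1+\lceil a\rceil$ |
| $n=r-1$ | $s/N+\sqrt s\,N^{-T}+N^{-2T}$ | $1+\lceil a/2\rceil$ |
| $n=r$ | $s/N$, if $N\gtrsim\log^2(1/s)$ | $1$ |

### 1.3 Related work

The closest work is Li et al. (2024). Our results do not contradict their theorems, since their upper bound excludes clients of this size. Cen, Wang and Cho (2026) extended the harmonic mean rate to tensor factor models with worst-case privacy, again assuming locally informative clients. With a single curator, errors that vanish with the noise were obtained by Liu et al. (2022), Cai, Xia and Zha (2024), and Düngler and Sanyal (2026). Wang and Xu (2020) studied non-interactive locally private PCA for bounded data.

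Interaction is known to help in other private problems. Examples include large-margin classification (Dagan and Feldman, 2020), quadratic functionals (Butucea, Rohde and Steinberger, 2023), and vertically federated regression (Auddy, Cai and Chakraborty, 2026). Sharan, Sidford and Valiant (2019) studied the cost of high precision in nearly noiseless regression under memory constraints. We know of no earlier characterization of the dependence on rounds in (3).

Several ingredients have precedents. Algorithm 1 combines the exponential mechanism (McSherry and Talwar, 2007) with recursive preconditioning (Kamath et al., 2019). Sobolev smoothing by the Radon transform is classical (Natterer, 1986). Fisher information bounds under local privacy appear in Barnes, Chen and Özgür (2020). The upper bounds in Theorem 3 use a variant of the sign mechanism of Duchi, Jordan and Wainwright (2018). They also decode non-adaptive messages adaptively, an idea used for scalar means by Joseph, Kulkarni, Mao and Wu (2019) and Miao (2026).

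### 1.4 Organization of the paper

Section 2 gives the algorithm and its error bound. Section 3 gives the matching lower bound with a proof sketch. Section 4 treats the transition at $r-1$ records, and Section 5 discusses what remains open. The appendices contain the proofs.

## 2 Optimal Federated PCA by a Tilted Gaussian Mechanism

Let $\gamma$ be the standard Gaussian measure on the symmetric $p\times p$ matrices with the Frobenius inner product. A client with records $x_1,\dots,x_n$ forms $v_i=x_i/|x_i|$, with $v_i=0$ if $x_i=0$. It releases a matrix $Z$ with law proportional to

$$\exp\Big(\frac\varepsilon4\sum_{i=1}^n\tanh(v_i^\top Zv_i)\Big)\gamma(dZ). \tag{4}$$

Given the releases of a group, the server computes the projector $\tilde P$ onto the top $r$ eigenvectors of $\sum_j n_j\varepsilon_jZ_j$.

**Lemma 1.** *The release (4) is $(\varepsilon,0)$-DP. There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Suppose that the spikes lie in $[\lambda,4\lambda]$ and the noise variance is at most $c_0\lambda r/p$. For a group of weight $B$ and any $\bar p\ge p$,*

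$$\mathbb P\Big(\|\tilde P-P\|\le C_0r\sqrt{\bar p/B}\Big)\ge1-2e^{-\bar p}.$$

Each later round magnifies the directions orthogonal to the current estimate and applies the same mechanism.

> **Algorithm 1.** Fix $\bar p\ge p$ and put $\alpha=2C_0r\sqrt{T\bar p/N}$. If $\alpha>1/6$, return any rank-$r$ projector.
>
> Otherwise, split the clients into $T$ groups of weight at least $N/(4T)$, with the last group of weight at least $N/2$. Let $\hat P_0$ be any rank-$r$ projector. For $t=1,\dots,T$:
>
> 1. The server broadcasts $\hat P_{t-1}$ and
> $$K_t=\min\big\{(6\alpha)^{1-t},\sqrt{c_0r/(ps)}\big\},\qquad A_t=\hat P_{t-1}+K_t(I-\hat P_{t-1}).$$
> 2. Each client in group $t$ replaces every record $x$ by $A_tx+\sigma\sqrt{K_t^2-1}\,\hat P_{t-1}\xi$, with a fresh $\xi\sim N(0,I_p)$. It then releases (4).
> 3. The server computes $\tilde P$ and lets $\hat P_t$ project onto $A_t^{-1}\operatorname{range}(\tilde P)$.
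>
> Return $\hat P_T$.

**Theorem 1.** *Algorithm 1 is $(\varepsilon_j,0)$-DP for every client $j$. With probability at least $1-2Te^{-\bar p}$,*

$$|\hat P_T-P|^2\le C\,\frac{s\,p\,\bar p\,r^2}{N}+r\Big(\frac{CT\bar p\,r^2}{N}\Big)^T,$$

*where $C$ is absolute.*

Taking $\bar p=p+\log(8T)$ gives the upper bound in (3). If $\bar p\ge T\log N$, the bound also holds in expectation, because the failure event contributes at most $4rTN^{-T}$.

## 3 Minimax Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $n_*\le\min(r-7,0.9r)$, $N\ge CT^3n_*^6p^4r^4$ and $\sum_j n_j^8\delta_j\le c/T$, then*

$$\mathcal R_T\ge c\,\frac{s\,p^2r^2}{N}+r\Big(\frac{cTpr^2}{N}\Big)^T.$$

*(b) If $n_*\le\min(r-2,0.9r)$ and all $\delta_j=0$, then $\mathcal R_1\ge c\,(r\wedge pr^3/N)$ for every $N$.*

The conditions on $N$ and $\delta_j$ do not involve $s$, so the theorem is uniform as the noise vanishes.

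*Proof sketch.* Write the principal subspace as the graph of a matrix $\Theta$ with a Gaussian prior. The Fisher information of a raw record diverges as $s\to0$, so contraction of that information cannot give the second term.

First, condition on all but one of a client's records. The message distribution becomes a Radon transform in the remaining $r-n+1$ directions. Lemma 6 shows that its gradient is bounded on average, uniformly in $s$ and $p$. The bound depends on the prior only through a partial trace of its precision.

Second, we must apply this bound after earlier rounds, when the posterior is no longer Gaussian. Lemma 4 replaces each private message by a function of one noisy linear measurement of $\Theta$. The replacement is accurate in Hellinger distance, and the posterior given these measurements is exactly Gaussian.

Finally, the normalized determinant of the partial trace grows by a factor of order $N/(Tpr^2)$ per round. A volume bound converts this into estimation error. Appendix A.4 gives the full proof. ∎

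The argument also covers clients that reuse their records. Call a protocol *fully interactive* if every client may speak in every round. Privacy then means that, for every transcript, the product of client $j$'s message densities changes by a factor of at most $e^{\varepsilon_j}$ when one record is replaced.

**Corollary 1.** *Assume the conditions of Theorem 2(a), with $\delta_j=0$ and $n_j\varepsilon_j\le1$ for all $j$. The minimax risk of fully interactive $T$-round protocols is at least $c\mathcal H/T+r(cpr^2/N)^T$.*

For fixed $T$ this matches Theorem 1. It includes the local model.

## 4 The Transition at $r-1$ Records

**Theorem 3.** *Fix $p,r,T$, and let all constants depend on them. Suppose that $n_j=n$ for all $j$, that $N\ge1$, and that $\sum_j\delta_j\le c$. Then*

$$\mathcal R_T\asymp\begin{cases}s/N+N^{-T},&n\le r-2,\\ s/N+\sqrt s\,N^{-T}+N^{-2T},&n=r-1,\\ s/N,&n=r\ \text{ and }\ N\ge C\log^2(1/s).\end{cases}$$

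*The upper bounds hold with $\delta_j=0$.*

Each missing record smooths the message distribution by half a derivative. Two missing records therefore suffice to bound its average Fisher information, while one leaves information of order $s^{-1/2}$. Thus, for fixed $s$ and large $m$, non-interactive locally private PCA has rates

$$\frac{\sigma^2}{\lambda m\varepsilon^2},\qquad\frac{\sigma}{\sqrt\lambda\,m\varepsilon^2},\qquad\frac1{m\varepsilon^2}$$

in ranks one, two, and at least three.

## 5 Discussions

For small clients, the harmonic mean rate describes the last round of an optimal protocol. The earlier rounds locate the subspace to within the noise level, and the second term of (3) is the cost of that localization.

Three limitations remain. The polynomial threshold on $N$ in Theorem 2(a) comes from the simulation step, and we do not know whether it can be lowered to order $Tpr^2$. Clients with nearly $r$ records are treated sharply only in fixed dimension. Finally, we have not treated signals weaker than (2), or populations that mix small clients with clients holding many more than $r$ records.

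## Appendix A. Proofs

### A.1 Proof of Lemma 1

Replacing a record changes the exponent in (4) by at most $\varepsilon/2$. This proves privacy. For accuracy we may assume $B\ge\bar pr^2$.

*Normalized records.* Let $v=x/|x|$ and let $w$ be a unit vector. Then

$$|\langle v,w\rangle|\le\frac{|\langle Px,w\rangle|}{|Px|}+\frac{|\langle(I-P)x,w\rangle|}{|(I-P)x|}.$$

Each term is at most a constant times the absolute value of a coordinate of a uniform unit vector, in dimension $r$ or $p-r\ge r$. Hence $\langle v,w\rangle$ has sub-Gaussian norm at most $C/\sqrt r$.

If $Pw=w$, then $\mathbb E\langle v,w\rangle^2\ge c/r$. Indeed, with probability bounded below, both $\langle x,w\rangle^2\ge\lambda$ and $|x|^2\le C\lambda r$. If $Pw=0$, rotational symmetry gives

$$\mathbb E\langle v,w\rangle^2\le\frac1{p-r}\,\mathbb E\min\Big(1,\frac{c_0r\chi^2_{p-r}}{p\chi_r^2}\Big)\le\frac{\mathbb P(\chi_r^2\le\sqrt{c_0}\,r)+\sqrt{c_0}}{r}\le\frac{Cc_0^{1/4}}r.$$

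*A representation of the release.* Fix the data, put $a_i=v_iv_i^\top$, and let $\mathcal V(Z)$ be the exponent in (4). The law (4) is stationary for the diffusion $dZ_t=(-Z_t+\nabla\mathcal V(Z_t))dt+\sqrt2\,d\mathsf B_t$. Variation of constants for a stationary solution on $(-\infty,0]$ gives

$$Z=W+\frac\varepsilon4\Gamma,\qquad\Gamma=\sum_i\theta_ia_i,\qquad\theta_i=\int_{-\infty}^0e^t\tanh'\langle Z_t,a_i\rangle\,dt\in[0,1].$$

Here $W\sim\gamma$ is independent of the data, and $\mathbb E[\theta_i\mid x]=\mathbb E[\tanh'\langle Z,a_i\rangle\mid x]$.

We have $|\langle Z-W,a_i\rangle|\le\sum_k\langle v_i,v_k\rangle^2$. Given $v_i$, this sum has mean at most $1+Cn/r\le C$. Hence $\mathbb E[\theta_i\mid v_i]\ge c$, and

$$cn\,\mathbb Evv^\top\preceq\mathbb E\Gamma\preceq n\,\mathbb Evv^\top.$$

The mechanism is orthogonally equivariant, so $\mathbb E\Gamma$ commutes with the reflection $2P-I$.

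*Aggregation.* Put

$$Y=\frac4B\sum_jn_j\varepsilon_jZ_j=\frac4B\sum_jn_j\varepsilon_jW_j+\frac1B\sum_jn_j\varepsilon_j^2\Gamma_j.$$

For small $c_0$, the matrix $\mathbb EY$ has top eigenspace $\operatorname{range}(P)$ and eigengap at least $c/r$. The Gaussian term has norm at most $C\sqrt{\bar p/B}$ with probability $1-e^{-\bar p}$.

For unit $w$, we have $0\le w^\top\Gamma_jw\le\sum_i\langle v_i,w\rangle^2$, so $w^\top\Gamma_jw$ has sub-exponential norm at most $C$. Apply Bernstein's inequality on a $1/4$-net of size $9^p$. With probability $1-e^{-\bar p}$, the centered second term has norm at most

$$C(\sqrt{\bar pB}+\bar pr)/B\le C\sqrt{\bar p/B}.$$

The Davis–Kahan theorem completes the proof. ∎

### A.2 Proof of Theorem 1

Step 2 transforms each record separately, so privacy follows from Lemma 1. If $\alpha>1/6$, the claimed bound exceeds $2r$. Otherwise every client has weight at most $r^2\le N/(4T)$, and the groups can be formed greedily.

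Let $\alpha_t\le\alpha$ be the error bound of Lemma 1 for group $t$. We show by induction that

$$\|\hat P_t-P\|\le3\alpha_t/K_t, \tag{5}$$

with failure probability at most $2e^{-\bar p}$ per round. The case $t=1$ is Lemma 1.

For $t>1$, we have $K_t\le K_{t-1}/(6\alpha)$, so $\|\hat P_{t-1}-P\|\le1/(2K_t)$. Every unit $u\in\operatorname{range}(P)$ then satisfies

$$1\le|A_tu|^2\le2,\qquad|(I-\hat P_{t-1})A_tu|\le\tfrac12.$$

The transformed records have covariance $A_tU\Lambda U^\top A_t+K_t^2\sigma^2I$, to which Lemma 1 applies. Its principal projector $P'$ satisfies $\|P'-\hat P_{t-1}\|\le1/2$, and the lemma gives $\|\tilde P-P'\|\le\alpha_t$.

The kernel of $\hat P_t$ is $A_t\ker\tilde P$. For unit $w\in\ker\tilde P$ we have $|\hat P_{t-1}w|\le2/3$, and hence $|A_tw|\ge K_t/2$. Also $|\langle A_tw,u\rangle|=|\langle w,A_tu\rangle|\le\sqrt2\,\alpha_t$. This proves (5).

Finally, $|\hat P_T-P|^2\le18r\alpha_T^2/K_T^2$. Substituting $K_T$ and $\alpha_T^2\le2C_0^2r^2\bar p/N$ gives the theorem. ∎

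### A.3 Preliminaries for the lower bounds

Scale so that $\lambda=1$, and put $q=p-r$ and $D=qr$. For $\Theta\in\mathbb R^{q\times r}$, a *clean record* is $x=(g,y)$ with $g\sim N(0,I_r)$ and $y=\Theta g$. If $\|\Theta\|\le1$, adding $N(0,sI_p)$ noise gives a record from model (1). Its principal projector $P_\Theta$ projects onto the graph of $\Theta$. We regard the addition of noise as part of the client's kernel.

The identity

$$\Theta'-\Theta=(-\Theta,\ I)(P_{\Theta'}-P_\Theta)\binom I{\Theta'}$$

gives $|\Theta'-\Theta|\le2|P_{\Theta'}-P_\Theta|$ on the operator-norm unit ball. Choosing the $P_\Theta$ nearest to $\hat P$ therefore gives an estimator with $|\hat\Theta-\Theta|\le4|\hat P-P_\Theta|$. To prove $\mathcal R_T\ge\rho/16$, it suffices to find a prior under which every protocol satisfies

$$\mathbb P(\|\Theta\|>1)\le0.05,\qquad\mathbb P(|\hat\Theta-\Theta|^2\ge\rho)\ge0.35. \tag{6}$$

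For a positive operator $J$ on $q\times r$ matrices and a unit $e\in\mathbb R^r$, define the $q\times q$ matrix $J_e$ by $a^\top J_ea=\langle ae^\top,J(ae^\top)\rangle$. The *partial trace* is $\bar J=\sum_lJ_{e_l}$, for any orthonormal basis $(e_l)$.

For measures, $\|\cdot\|_1$ is the total variation norm and $H^2(Q,Q')=\int(\sqrt Q-\sqrt{Q'})^2$. Such expressions refer to densities with respect to a common dominating measure.

For the rest of this subsection, fix one $(\varepsilon,\delta)$-DP client with $n$ records and kernel $Q$.

**Lemma 2.** *Let $I\subset[n]$ have one or two elements. There are a probability measure $\nu_I$, depending only on $x_{-I}$, and a function $f_I(z,x)$ such that*

$$\|Q(\cdot\mid x)-(1+f_I)\nu_I\|_1\le C\delta,\qquad\int f_I\,d\nu_I=0,\qquad e^{-4\varepsilon}\le1+f_I\le e^{4\varepsilon}.$$

*The function $f_I$ is smooth in $x_I$, and its $k$th derivatives in unit directions are bounded by $C_k\varepsilon s^{-k/2}$.*

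*Proof.* First add noise only to the records outside $I$. Let $\nu_I$ be the message law when $x_I=0$. For any other $x_I$, the message law is $(2\varepsilon,4\delta)$-indistinguishable from $\nu_I$, by group privacy. Delete its singular part, clip its density to $[e^{-2\varepsilon},e^{2\varepsilon}]$, and normalize. This changes it by at most $16\delta$. Now average over the noise in $x_I$. Differentiating the Gaussian density gives the derivative bounds. ∎

Given matrices $\Theta_0,\Delta$ and $u\in[0,1]^n$, let $x_i(u)=(g_i,(\Theta_0+u_i\Delta)g_i)$. Let $Q_u$ be the resulting message law, averaged over all the $g_i$. Thus $Q_0$ and $Q_{\mathbf1}$ are the laws under $\Theta_0$ and $\Theta_0+\Delta$. Define

$$\phi_I(z,u)=\mathbb E_{g_I}f_I(z,x(u)),\qquad A_i(z)=\mathbb E_{g_i}\big[\nabla_{y_i}f_i(z,x(0))\,g_i^\top\big],\qquad[\psi]_I=\mathbb E_{g_{-I}}\int\psi\,d\nu_I.$$

Writing $\partial_i=\partial/\partial u_i$, we have $\partial_i\phi_i(z,0)=\langle A_i(z),\Delta\rangle$. For a random or deterministic pair $(\Theta_0,\Delta)$, consider the condition

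$$\mathbb E[(\partial_i\partial_l\phi_I)^2]_I+\mathbb E[(\partial_i\phi_i)^4]_i\le\varepsilon^2M\quad\text{for all }u,\ I\text{ and }i,l\in I. \tag{7}$$

**Lemma 3.** *(a) For fixed $\Theta_0,\Delta$, condition (7) holds with $M=C|\Delta|^4/s^2$, and $|A_i|^2\le C\varepsilon^2/s$.*

*(b) Let $n\le\min(r-7,0.9r)$. Let $\Theta_0$ be Gaussian with precision $J_0$, where $\bar J_0\preceq2rI$. Let $\Delta$ be an independent centered Gaussian with covariance at most $\eta I$. Then (7) holds with $M=C\eta^2q^2$, and $\mathbb E[|A_i|^2]_i\le C\varepsilon^2/r$.*

*Proof.* Part (a) follows from the derivative bounds in Lemma 2 and $\mathbb E|\Delta g|^2=|\Delta|^2$.

For (b), condition on $g_{-i}$ and on the restriction of $\Theta_0$ to their span. This fixes $\nu_i$ and the function $x_i\mapsto f_i(z,x)$. For each $z$, apply Lemma 6 with $k=r-n+1\ge r/10$ and $\kappa=2r$. This gives the bound on $A_i$.

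To prove (7), expand the square or fourth power using independent copies of the records in $I$, each with its own coordinate of $u$. Both quantities become fourth-order partial derivatives of

$$\Psi(u)=\mathbb E_{\Theta_0}F\big((g_i,(\Theta_0+u_i\Delta)g_i)_{i\le K}\big),$$

averaged over $\Delta$ and the $g_i$. Here $K\le n+3$, and $F$ is the $\nu_I$-integral of a product of two or four copies of $f_I$. In particular, $|F|\le C\varepsilon^2$.

Let $h_1,\dots,h_K$ be the basis dual to $g_1,\dots,g_K$ in their span, and put $V_i=\Delta g_ih_i^\top$. Then $\Psi(u)$ is obtained from $\Psi(0)$ by translating $\Theta_0$ by $\sum_iu_iV_i$. Differentiating the density of $\Theta_0$ gives

$$|\partial_{i_1}\cdots\partial_{i_4}\Psi|\le C\varepsilon^2\prod_{a=1}^4\langle V_{i_a},J_0V_{i_a}\rangle^{1/2}.$$

Put $e=h_i/|h_i|$. The Gaussian fourth-moment formula gives

$$\mathbb E_\Delta\langle V_i,J_0V_i\rangle^2\le3\eta^2(|g_i||h_i|)^4(\operatorname{tr}J_{0,e})^2.$$

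By rotational invariance, $e$ is uniform and independent of $|g_i||h_i|$. The positive quadratic form $e\mapsto\operatorname{tr}J_{0,e}$ has mean at most $2q$, so its second moment is at most $12q^2$. Moreover, $(|g_i||h_i|)^{-2}$ has the Beta$\big(\frac{r-K+1}2,\frac{K-1}2\big)$ law. Therefore

$$\mathbb E(|g_i||h_i|)^4=\frac{(r-2)(r-4)}{(r-K-1)(r-K-3)}\le C.$$

Hölder's inequality now proves (7). ∎

Part (b) does not use the size of the derivatives of $f_I$. It therefore remains valid after any invertible change of coordinates $(y,\Theta)\mapsto(Ly,L\Theta)$. The same is true of the next lemma.

**Lemma 4 (simulation).** *Assume (7) and $n\delta\le1$. There is a procedure that, knowing $\Theta_0$, draws a matrix $V$, observes $\langle V,\Delta\rangle+N(0,1)$, and outputs a message. The law $\tilde Q$ of this message given $(\Theta_0,\Delta)$ satisfies*

$$\mathbb EH^2(Q_{\mathbf1},\tilde Q)\le Cn^8(\varepsilon^2M+\delta),\qquad\text{and}\qquad\mathbb E|V|^2\le Cn\sum_i\mathbb E[|A_i|^2]_i.$$

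*Proof.* Put $\zeta=\varepsilon^2M+\delta$.

*Step 1: comparing the laws $Q_u$.* Let $H_4(Q,Q')^4=\int|Q^{1/4}-Q'^{1/4}|^4$. Then $H_4$ is a metric. Its fourth power is jointly convex and at most $\|Q-Q'\|_1$.

Suppose $u,u'\in\{0,1\}^n$ differ only in coordinate $i$. Lemma 2 and $1+\phi_i\ge e^{-4}$ give

$$\mathbb EH_4(Q_u,Q_{u'})^4\le C\delta+C\,\mathbb E[(\phi_i(\cdot,u)-\phi_i(\cdot,u'))^4]_i\le C\zeta.$$

The triangle inequality and $(a-2b)_+\le C|a^{1/4}-b^{1/4}|^4$ then give $\mathbb E\|(Q_u-2Q_{\mathbf1})_+\|_1\le Cn^4\zeta$ for all $u\in\{0,1\}^n$.

Let $\bar\nu_{I,u}=\mathbb E_{g_{-I}}\nu_I$, evaluated at $x(u)$. By Lemma 2, $\|(\bar\nu_{I,u}-e^4Q_u)_+\|_1\le C\delta$. Let $\mu$ be the probability measure proportional to

$$Q_0+\sum_i(\bar\nu_{i,0}-e^4Q_0)_+.$$

It depends only on $\Theta_0$, and it satisfies $\bar\nu_{i,0}\le C\mu$ and $\|\mu-Q_0\|_1\le Cn\delta$. For $\nu=\mu$, and for $\nu=\bar\nu_{I,u}$ with $u\in\{0,1\}^n$, we obtain

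$$\mathbb E\|(\nu-2e^4Q_{\mathbf1})_+\|_1\le Cn^4\zeta. \tag{8}$$

*Step 2: linearization.* For a signed measure $a$, put $\mathcal D(a)=\int a^2/(Q_{\mathbf1}+|a|)$. We use the inequalities

$$\mathcal D(a)\le\|a\|_1,\qquad\mathcal D\Big(\sum_{l=1}^La_l\Big)\le L\sum_{l=1}^L\mathcal D(a_l),\qquad H^2(Q_{\mathbf1},Q')\le2\mathcal D(Q'-Q_{\mathbf1}).$$

The middle one follows from the convexity and at most quadratic scaling of $t^2/(1+|t|)$. For every positive measure $\nu$ we also have

$$\mathcal D(a)\le C\int\frac{a^2}\nu+2\|(\nu-2e^4Q_{\mathbf1})_+\|_1. \tag{9}$$

To see this, split according to whether $\nu\le4e^4Q_{\mathbf1}$, and use $|a|\le a^2/\nu+\nu$ on the complement.

Let $\ell_i=\mathbb E_{g_{-i}}(\langle A_i,\Delta\rangle\nu_i)$ at $u=0$, and let $\ell=\sum_i\ell_i$. Telescoping twice writes $Q_{\mathbf1}-Q_0-\ell$ as a sum of at most $n^2$ terms. These are the remainders $Q_{e_i}-Q_0-\ell_i$ and one mixed second difference for each pair of coordinates.

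Up to $O(\delta)$ in total variation, each term has the form $a=\mathbb E_{g_{-I}}(\psi\nu_I)$. Here $\psi$ is the integral of a second derivative of $\phi_I$ against a measure of mass at most one, with $u_{-I}$ fixed in $\{0,1\}^{n-|I|}$. Jensen's inequality gives $\int a^2/\bar\nu_{I,u}\le[\psi^2]_I$. By (7)–(9), each term has $\mathbb E\mathcal D\le Cn^4\zeta$. Hence

$$\mathbb E\mathcal D(Q_{\mathbf1}-Q_0-\ell)\le Cn^8\zeta. \tag{10}$$

*Step 3: the procedure.* Define the matrix-valued function $S$ by $S\mu=\sum_i\mathbb E_{g_{-i}}(A_i\nu_i)$. It depends only on $\Theta_0$. It satisfies $\int S\,d\mu=0$ and $\ell=\langle S,\Delta\rangle\mu$. Jensen's inequality and $\bar\nu_{i,0}\le C\mu$ give

$$\int|S|^2d\mu\le Cn\sum_i[|A_i|^2]_i,\qquad\mathbb E\int\langle S,\Delta\rangle^4d\mu\le Cn^4\zeta. \tag{11}$$

Draw $z,z'$ independently from $\mu$, and put $V=\sqrt{\pi/2}\,(S(z)-S(z'))$. Output $z$ if the observation is positive, and $z'$ otherwise. With $\Phi$ the standard normal distribution function, the output has $\mu$-density

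$$2\int\Phi(\langle V,\Delta\rangle)\,d\mu(z')=1+\langle S(z),\Delta\rangle+R(z).$$

Since $|2\Phi(t)-1-\sqrt{2/\pi}\,t|\le Ct^2$, (11) gives $\mathbb E\int R^2d\mu\le Cn^4\zeta$. Finally,

$$\tilde Q-Q_{\mathbf1}=(\mu-Q_0)+R\mu-(Q_{\mathbf1}-Q_0-\ell).$$

Equations (8)–(10) give the Hellinger bound, and (11) gives the bound on $V$. ∎

*Coupling.* Below we run an ideal protocol in which each message law is replaced by an approximation. Let $H_j$ be the Hellinger distance between the real and ideal conditional laws for client $j$, with $H_j=0$ if that client never speaks. While the two transcripts agree, couple their next rounds maximally. Squared Hellinger distance is subadditive over independent messages, so Cauchy–Schwarz gives

$$\mathbb P(\text{the transcripts differ})\le\Big(T\sum_j\mathbb EH_j^2\Big)^{1/2}. \tag{12}$$

The expectations are taken in the ideal protocol.

### A.4 Proof of Theorem 2

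Suppose the posterior of $\Theta$ is Gaussian with precision $J$. Multiplying its maximal density by the volume of a ball shows that any estimator satisfies

$$\mathbb P\big(|\hat\Theta-\Theta|^2\le\rho\mid\text{observations}\big)\le\big(e\rho\,(\det J)^{1/D}/D\big)^{D/2}. \tag{13}$$

Fischer's inequality and the concavity of $\log\det$ give

$$(\det J)^{1/D}\le d(J):=\det(\bar J/r)^{1/q}\le\operatorname{tr}J/D. \tag{14}$$

**The second term in (a).** Take the centered Gaussian prior with precision $100qI$. It satisfies the first condition in (6). Put $\eta=Tpr^2/N$, so that $\eta D\le1$ by assumption.

We construct an ideal protocol in which the posterior, given everything revealed, stays Gaussian. Suppose its precision before round $t$ is $J$. Change coordinates by $L=(\bar J/r)^{1/2}$, so that $\bar J=rI$ and $\|J\|\le\operatorname{tr}J=D$. Ratios of values of $d$ are unaffected.

Reveal $\Theta+\sqrt\eta\,W$, with $W$ standard Gaussian. Let $\Theta_0$ be the new posterior mean, and let $\Delta=\Theta-\Theta_0$. Given the earlier rounds, these are independent Gaussian matrices. The covariance of $\Delta$ is $(J+\eta^{-1}I)^{-1}\preceq\eta I$. The precision of $\Theta_0$ is $J+\eta J^2\preceq2J$.

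The kernels of round $t$ are determined by the earlier simulated messages, so Lemma 3(b) applies to them. Simulate their messages independently by Lemma 4. Each $V_j$ is chosen using only revealed quantities and independent randomness. Given the $V_j$ and their measurements, the posterior is therefore Gaussian with precision

$$J^+=J+\eta^{-1}I+\sum_jV_j\otimes V_j.$$

Let $N_t$ be the weight of the clients speaking in round $t$. Lemmas 3 and 4 give $\mathbb E|V_j|^2\le Cn_j^2\varepsilon_j^2/r$. By (14),

$$\mathbb E\Big[\frac{d(J^+)}{d(J)}\,\Big|\,\text{past}\Big]\le1+\frac1\eta+\frac{CN_t}{qr^2}\le\frac C\eta\Big(1+\frac{TN_t}N\Big).$$

Each $N_t$ is determined by the past, and $\prod_t(1+TN_t/N)\le e^T$. Dividing $d(J)$ by the running product of the right-hand sides gives a supermartingale. The final precision $J_T$ thus satisfies

$$\mathbb E\,d(J_T)\le100q\,(C/\eta)^T.$$

By Markov's inequality and (13), every estimator in the ideal protocol has $|\hat\Theta-\Theta|^2\ge r(c\eta)^T$ with probability at least $0.8$. By (12), the real and ideal transcripts differ with probability at most

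$$C\Big(Tn_*^6N\eta^2q^2+T\sum_jn_j^8\delta_j\Big)^{1/2}\le0.1.$$

This proves (6) with $\rho=r(c\eta)^T$.

**The first term in (a).** Take the prior $N(0,\tau^2I)$ with $\tau^2=sD/N\le1/(100q)$. Simulate every message with $\Theta_0=0$ and $\Delta=\Theta$, applying Lemmas 3(a) and 4 for each fixed $\Theta$. Since $\mathbb E|\Theta|^4/s^2\le3D^4/N^2$, the bound (12) is again at most $0.1$.

The final posterior is Gaussian, and

$$\mathbb E\operatorname{tr}J_T\le D/\tau^2+CN/s\le CN/s.$$

Equations (13) and (14) give (6) with $\rho=csD^2/N$. Taking the larger of the two bounds proves (a).

**Part (b).** Use the prior with precision $100qI$, and rescale so that $\Theta$ is standard Gaussian. When $\delta=0$, the representation in Lemma 2 is exact. Then $\mu=Q_0$, and $S$ in (11) is the score of the message. The bound on $A_i$ in Lemma 3(b) needs only $r-n+1\ge\max(3,r/10)$. Hence the average trace of the Fisher information of the transcript is at most $CN/r$.

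We use the Maurey–Pisier rotation $\Theta_v=\Theta\cos v+W\sin v$, with $W$ an independent standard Gaussian matrix. The derivative of $\Theta_v$ is standard Gaussian and independent of $\Theta_v$. Integrating along this path shows that the transcript laws at $\Theta$ and $\Theta_t$ have $\mathbb EH^2\le Ct^2N/r$. Choose $t^2=c\min(r/N,1/D)$, so that their average total variation distance is at most $0.01$.

The pair $(\Theta,\Theta_t)$ is exchangeable. With data generated from $\Theta$, it follows that

$$\mathbb P\big(|\hat\Theta-\Theta|<|\hat\Theta-\Theta_t|\big)\le0.51.$$

On the other hand, $\hat\Theta-\Theta$ is independent of $W$, and $t\sqrt D\le1$. Hence, with probability at least $0.9$,

$$|\Theta_t-\Theta|^2\ge ct^2D,\qquad\langle\hat\Theta-\Theta,\Theta_t-\Theta\rangle\le Ct|\hat\Theta-\Theta|.$$

On this event, $|\hat\Theta-\Theta|\le c'tD$ forces $\hat\Theta$ to be closer to $\Theta$ than to $\Theta_t$. Thus $\mathbb P(|\hat\Theta-\Theta|>c'tD)\ge0.39$. Undoing the scaling proves (6) with $\rho\asymp t^2D^2/q\asymp r\wedge pr^3/N$. ∎

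### A.5 Proof of Corollary 1

We use rejection sampling, as in Joseph, Mao, Neel and Roth (2019). Given $\Theta$ and the past transcript, the clients' data sets are independent. The law of client $j$'s data is tilted by the product $w(x)$ of its earlier message densities. Normalize so that $\sup w=1/2$. Since $n_j\varepsilon_j\le1$, we have $w\ge1/(2e)$.

Consider the kernel on fresh data that sends the client's next message with probability $w(x)$, and a failure symbol otherwise. It is $(\varepsilon_j,0)$-DP. Its output, conditioned on success, has the law of the real message.

Repeat the simulation of Lemma 4 for this kernel until it succeeds. An attempt succeeds whenever neither $z$ nor $z'$ is the failure symbol, which has probability at least $(2e)^{-2}$. Conditioning therefore multiplies the Hellinger distance by at most a constant. By Wald's identity, repetition multiplies $\mathbb E\sum|V|^2$ by at most a constant. The posterior remains Gaussian. The proof of Theorem 2(a) now applies with total weight $TN$. ∎

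### A.6 Proof of Theorem 3

All constants here may depend on $p,r,T$, and $\lambda=1$.

**Lower bounds.** Let only the first row $\theta\in\mathbb R^r$ of $\Theta$ be nonzero. Suppose $\theta_0$ is Gaussian with covariance $\tau^2I$, and fix $\Delta$. We claim that each client satisfies

$$\mathbb EH^2(Q_0,Q_{\mathbf1})\le C(\varepsilon^2\psi+\delta),\qquad\psi=\begin{cases}|\Delta|^2/s&\text{for every }n,\\ |\Delta|^2/\tau^2&\text{if }n\le r-2,\\ (|\Delta|/\tau)\min(1,|\Delta|/\sqrt s)&\text{if }n=r-1.\end{cases} \tag{15}$$

By the triangle inequality and Lemma 2, it suffices to bound $\mathbb E[(\phi_i(\cdot,u)-\phi_i(\cdot,u'))^2]_i$ when $u,u'\in\{0,1\}^n$ differ only in coordinate $i$. The first case follows from the Lipschitz bound in Lemma 2.

For the other cases, condition on $g_{-i}$ and on the restriction of $\theta_0$ to their span, and fix $z$. The orthogonal complement of the span has dimension $k=r-n+1$. Write $g_i=g_0+R\omega$, where $g_0$ lies in the span, $R\sim\chi_k$, and $\omega$ is uniform on the unit sphere of the complement. Up to sign, the difference is $\mathbb E_{g_i}\Xi_{g_i}(\langle W,\omega\rangle)$, where $W\sim N(0,I_k)$ and

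$$\Xi_g(w)=F_g(w+b)-F_g(w),\qquad b=\frac{\langle\Delta,g\rangle}{\tau R},\qquad|F_g|\le C\varepsilon.$$

We have $|\Xi_g|\le C\varepsilon\min(1,|\langle\Delta,g\rangle|/\sqrt s)$. Also, $\Xi_g$ has the antiderivative $\int_w^{w+b}F_g$, which is bounded by $C\varepsilon|b|$. The normalized Hermite coefficients $c_l$ of $\Xi_g$ therefore satisfy

$$\sum_lc_l^2\le C\varepsilon^2\min(1,\langle\Delta,g\rangle^2/s),\qquad\sum_l\frac{c_l^2}{l+1}\le C\varepsilon^2b^2. \tag{16}$$

Mehler's formula and $\mathbb E|\omega_1|^l\le C(l+1)^{-(k-1)/2}$ give, for fixed $g_0,R$,

$$\mathbb E_W\big(\mathbb E_\omega\Xi_g(\langle W,\omega\rangle)\big)^2\le C\,\mathbb E_\omega\sum_l(l+1)^{-(k-1)/2}c_l^2.$$

For $k\ge3$, use the second bound in (16) and $\mathbb ER^{-2}<\infty$. For $k=2$, use Cauchy–Schwarz between the two bounds and $\mathbb ER^{-1}<\infty$. Jensen's inequality over $g_0,R$ proves (15).

Now take $\theta=\sum_{l=0}^T\tau_lW_l$, with independent standard Gaussian $W_l$ and $c\ge\tau_0\ge\dots\ge\tau_T$. In the ideal protocol, generate round $t$ under $\theta_0=\sum_{l<t}\tau_lW_l$. Given $W_0,\dots,W_{t-2}$, the earlier messages are independent of $W_{t-1},\dots,W_T$. Hence (15) applies with $\tau=\tau_{t-1}$ and an independent Gaussian $\Delta$ of scale $\tau_t$.

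If $N\,\mathbb E\psi$ is small in every round, then (12) is at most $0.1$. The ideal transcript is independent of $W_T$, so (6) gives $\mathcal R_T\ge c\tau_T^2$. We make the following choices, with $c$ small.

- For every $n$, take $\tau_t^2=cs/N$ for all $t$. This gives $s/N$.
- For $n\le r-2$, take $\tau_t=c(c/N)^{t/2}$. This gives $N^{-T}$.
- For $n=r-1$, take $\tau_t=c(c/N)^t$. This gives $N^{-2T}$.
- In the last choice, if $\sqrt s\le\tau_{T-1}$, replace $\tau_T^2$ by $c\sqrt s\,\tau_{T-1}/N$. This gives $\sqrt sN^{-T}$. If $\sqrt s>\tau_{T-1}$, that term is already $O(s/N)$.

**Upper bounds.** Theorem 1 covers $n\le r-2$. Let $n\in\{r-1,r\}$. We may assume that $N$ is large.

*A private linear sketch.* Let $a(x)$ be a function of a client's whole data set, with values in the unit ball of a separable Hilbert space. The client releases a standard Gaussian sequence $W$ and a random sign $\iota$ with conditional mean $(\varepsilon/4)|a|\operatorname{sign}\langle W,a\rangle$. This is $(\varepsilon,0)$-DP, and

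$$\mathbb E\,\iota\langle W,v\rangle=\varepsilon\,\mathbb E\langle a,v\rangle/\sqrt{8\pi}.$$

A group of weight $B$ thus estimates $\mathbb E\langle a,v\rangle$ without bias and with variance at most $C|v|^2/B$. The server may choose $v$ afterwards, using the messages of other groups.

*Reduction to regression.* In round one, use a constant fraction of the weight to estimate $\mathbb E\cos\langle v,x\rangle=e^{-v^\top\Sigma v/2}$ for coordinate vectors $v$ and their pairwise sums. With probability $0.95$, this estimates $\Omega=\Sigma-sI$ within $C/\sqrt N$.

By the Cauchy–Binet formula, some set $S$ of $r$ coordinates has $\Omega_{SS}\succeq cI$, and the estimate identifies such a set. We run the procedure below for every $S$ on disjoint groups, and keep the result for the identified set.

In these coordinates the subspace is the graph of

$$\Theta=\Sigma_{S^cS}\Sigma_{SS}^{-1}(I+s\Omega_{SS}^{-1}).$$

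Estimating the last factor costs $O(s^2/N)$ in squared error, and $\Theta\mapsto P_\Theta$ is Lipschitz. It remains to estimate each row $\beta$ of $\Sigma_{S^cS}\Sigma_{SS}^{-1}$, using weight of order $N$ per round.

For one row, a client observes $(G,y)$ with $y=G^\top\beta+\varsigma\xi$. The columns of the $r\times n$ matrix $G$ are independent $N(0,\Sigma_{SS})$, and $\xi\sim N(0,I_n)$ is independent of $G$. We have $|\beta|\le C$. Predicting with the corresponding row of $\Theta$ shows that $\varsigma^2\le Cs$.

*One contraction step.* Suppose a round starts with public $b_0,\rho$ satisfying $|\beta-b_0|\le\rho$. Fix $0<\varrho\le\rho$ and put $h=\max(\varrho,\sqrt s)$. Let $\mathcal G$ be the event that all singular values of $G$ lie in $[1,2]$. Define

$$F_b=\mathbf1_{\mathcal G}\,G\,\mathsf k\big((y-G^\top b)/h\big),\qquad\mathsf k(v)=ve^{-|v|^2/2}.$$

Gaussian integration gives $h\,\mathbb EF_b=M_b(\beta-b)$, where

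$$M_b=\Big(1+\frac{\varsigma^2}{h^2}\Big)^{-n/2-1}\mathbb E\Big[\mathbf1_{\mathcal G}\,GG^\top\exp\Big(-\frac{|G^\top(\beta-b)|^2}{2(h^2+\varsigma^2)}\Big)\Big].$$

If $|\beta-b|\le\varrho$, then $c_1I\preceq M_b\preceq4I$ for a constant $c_1>0$.

Let $\chi$ be a smooth, compactly supported function equal to one on the ball of radius two, and put $L_0=1+\rho/h$. For every data set, the function

$$w\mapsto\chi(w/L_0)F_{b_0+hw}$$

has squared norm at most $CL_0^{r-n}$ in the Sobolev space $H^r(\mathbb R^r)$. Indeed, $\mathsf k$ and its derivatives are square integrable along the column space of $G$, and the support has width $O(L_0)$ in the other $r-n$ directions.

Point evaluation is bounded on $H^r(\mathbb R^r)$. A group of weight $B$ that sketches this function therefore gives an unbiased estimate $\hat F_b$ of $\mathbb EF_b$ with variance at most $CL_0^{r-n}/B$. This holds for any $b$ with $|b-b_0|\le2\rho$ chosen later from other groups.

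Put $b^+=b+h\hat F_b/4$ and $\vartheta=1-c_1/8$. If $|\beta-b|\le\varrho$, Chebyshev's inequality gives

$$\mathbb P(|\beta-b^+|>\vartheta\varrho)\le\frac CB\cdot\frac{h^2}{\varrho^2}\Big(1+\frac\rho h\Big)^{r-n}. \tag{17}$$

Use a separate group, of weight $B_l$, for each $\varrho_l=\rho\vartheta^l$ with $0\le l<L$. All these groups speak in the same round, because their kernels depend only on $b_0,\rho,l$. The server then performs the $L$ updates in order. Each group can be formed with an excess weight of $O(1)$, which is negligible below.

*The case $n=r-1$.* The bound (17) is at most $CK(\varrho)/B$, where

$$K(\varrho)=\rho/\varrho+(\sqrt s\rho+s)/\varrho^2.$$

Choose the largest $L$ with $K(\varrho_L)\le cN$, taking $L=0$ if there is none. Then $L\le C\log N$ and $K(\varrho_l)\le\vartheta^{L-l}K(\varrho_L)$. Allocate $B_l=c'N\vartheta^{(L-l)/2}$. The total weight is $O(c'N)$, and the failure probability is $O(c/c')$. Both are small enough for suitable $c\ll c'$. By the maximality of $L$, the new radius $\rho_+=\varrho_L$ satisfies

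$$\rho_+^2\le C\big(\rho^2/N^2+\sqrt s\,\rho/N+s/N\big).$$

Start from $b_0=0$ and $\rho=C$. By induction, the radius after $t$ rounds is at most $C(N^{-t}+\sqrt s)$. Substituting this bound for $t=T-1$ into the display gives squared error at most $C(N^{-2T}+\sqrt sN^{-T}+s/N)$.

*The case $n=r$.* Now (17) is at most $C(1+s/\varrho^2)/B$. Use one round with $b_0=0$ and $\rho=C$. Choose the largest $L$ with $s/\varrho_L^2\le cN$, so that $L\le C\log(N/s)$. Allocate $B_l=c'N(1/L+\vartheta^{L-l})$. The failure probability is at most $C(L^2/N+c)/c'$, which is small when $N\ge C\log^2(1/s)$. The final squared error is at most $Cs/N$.

A union bound over rows and rounds completes the proof. ∎

## Appendix B. Technical Lemmas

**Lemma 5.** *Let $W$ be a standard Gaussian $q\times3$ matrix, and let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. Let $F_\omega:\mathbb R^q\to[-1,1]$ be a measurable family of smooth functions with uniformly bounded gradients. Then*

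$$\mathbb E_W\big|\mathbb E_\omega\nabla F_\omega(W\omega)\big|^2\le1.$$

*Proof.* Let $F_{\omega,l}$ be the component of $F_\omega$ of Hermite degree $l$. Mehler's formula gives

$$\mathbb E_W\langle\nabla F_\omega(W\omega),\nabla F_{\omega'}(W\omega')\rangle=\sum_{l\ge1}l\,\langle\omega,\omega'\rangle^{l-1}\langle F_{\omega,l},F_{\omega',l}\rangle_{L^2}.$$

Average over independent $\omega,\omega'$, and bound each $L^2$ inner product by the mean of the two squared norms. Given $\omega$, the variable $\langle\omega,\omega'\rangle$ is uniform on $[-1,1]$, so $\mathbb E|\langle\omega,\omega'\rangle|^{l-1}=1/l$. The average is therefore at most $\mathbb E_\omega\sum_l\|F_{\omega,l}\|_{L^2}^2\le1$. ∎

**Lemma 6 (smoothing).** *Let $\Theta$ be a Gaussian $q\times r$ matrix with any mean and with precision $J$, where $\bar J\preceq\kappa I$. Let $\mathcal F\subset\mathbb R^r$ be a subspace of dimension $k\ge3$. Suppose that $|f(g,y)|\le1$ and that $f$ is smooth in $y$ with bounded gradient. Then, conditionally on the restriction of $\Theta$ to $\mathcal F^\perp$,*

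$$\mathbb E_\Theta\big|\mathbb E_g\nabla_yf(g,\Theta g)\,g^\top\big|^2\le C\kappa/k^2,$$

*where $g\sim N(0,I_r)$ and $C$ is absolute.*

*Proof.* The conditional precision of $\Theta|_{\mathcal F}$ is a compression of $J$. We again call it $J$. Its partial trace over $\mathcal F$ is at most $\kappa I$.

*Comparison on three columns.* For an orthonormal triple $E=(e_1,e_2,e_3)$ in $\mathcal F$, a subscript $E$ on an operator denotes compression to matrices of the form $\sum_{l=1}^3a_le_l^\top$. For any positive operator $K$, Cauchy–Schwarz gives

$$K_E\preceq3\Big(\sum_{l=1}^3K_{e_l}\Big)\otimes I_3. \tag{18}$$

Put

$$\tilde J=\big(J^{-1}+(3\kappa)^{-1}I\big)^{-1},\qquad B=B(E)=\sum_{l=1}^3\tilde J_{e_l}.$$

Then $\tilde J\preceq J$ and $\tilde J\preceq3\kappa I$. The covariance of $(\Theta e_1,\Theta e_2,\Theta e_3)$ is $(J^{-1})_E$, and (18) gives $(J^{-1})_E\succeq(J_E)^{-1}\succeq(3\kappa)^{-1}I$. Applying (18) again,

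$$2(J^{-1})_E\succeq(\tilde J^{-1})_E\succeq(\tilde J_E)^{-1}\succeq(3B)^{-1}\otimes I_3.$$

These three columns therefore have the law of $(6B)^{-1/2}W$ plus an independent Gaussian matrix. Condition on the latter and apply Lemma 5. For $\omega$ uniform on the unit sphere of $\operatorname{span}E$, and any family $F_\omega$ as in that lemma,

$$\mathbb E_\Theta\big|B^{-1/2}\mathbb E_\omega\nabla F_\omega(\Theta\omega)\big|^2\le6. \tag{19}$$

*Averaging over triples.* Write $g=g_0+R\omega$, where $g_0$ is standard Gaussian in $\mathcal F^\perp$ and $R\sim\chi_k$. Generate $\omega=\sum_{l=1}^3\omega_le_l$ by first drawing a uniform triple $E$. Put $e_0=g_0/R$, $\omega_0=1$ and $F_\omega(y)=f(g,\Theta g_0+Ry)$. The matrix to be bounded is

$$A=\mathbb E_{g_0,R,E}\sum_{l=0}^3a_le_l^\top,\qquad a_l=\mathbb E_\omega\,\omega_l\nabla F_\omega(\Theta\omega).$$

For any $q\times r$ matrix $V$, Cauchy–Schwarz gives

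$$\langle A,V\rangle^2\le\Big(\mathbb E_{g_0,R,E}\sum_{l=0}^3|B^{-1/2}a_l|^2\Big)\Big(\mathbb E_{g_0,R,E}\sum_{l=0}^3(Ve_l)^\top B\,Ve_l\Big).$$

The first factor does not depend on $V$, and by (19) its expectation over $\Theta$ is at most $24$. It remains to bound the second factor by $C\kappa|V|^2/k^2$.

For $l=0$, use $\mathbb EB\preceq(3\kappa/k)I$ and $\mathbb E|Ve_0|^2\le|V|^2/(k-2)$.

For distinct $l,l'\ge1$, conditioning on $e_{l'}$ gives

$$\mathbb E(Ve_l)^\top\tilde J_{e_{l'}}Ve_l\le\frac{\kappa|V|^2}{k(k-1)}.$$

For $l=l'$, choose an orthonormal basis $(w_a)$ of $\mathcal F$ and put $X_{ab}=Vw_aw_b^\top$. The fourth moments of a uniform unit vector give

$$k(k+2)\,\mathbb E(Ve_l)^\top\tilde J_{e_l}Ve_l=\Big\langle\sum_aX_{aa},\tilde J\sum_aX_{aa}\Big\rangle+\sum_{a,b}\langle X_{ab},\tilde JX_{ab}\rangle+\sum_{a,b}\langle X_{ab},\tilde JX_{ba}\rangle.$$

The first term is at most $3\kappa|V|^2$, because $\tilde J\preceq3\kappa I$. The second is at most $\kappa|V|^2$, by the bound on the partial trace. The third is at most the second, by Cauchy–Schwarz. Taking the supremum over $|V|=1$ completes the proof. ∎
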